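\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Cov}{{\mathbb C}{\rm ov}}
\newcommand{\Var}{{\mathbb V}{\rm ar}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\dd}{{\mathsf d}}
\newcommand{\cQ}{{\mathcal Q}}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\begin{document}

\title[Normal approximation for large dynamic random graphs]{A Berry--Esseen theorem, uniform in the number of vertices, for the maximum-entropy estimator of dynamic random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the maximum-entropy dynamic random graph on $N$ vertices, observed at $T$ epochs through its degrees and persisting degrees. Its moment estimator is known to be asymptotically normal for fixed $N$ and $T\to\infty$. We prove a finite-sample version for all $N\ge3$ and $T\ge2$, which allows sparse graphs. If the edge probabilities are of order $\rho$, then the $2N$ estimates are jointly normal, over all convex sets, up to an error $C/\sqrt{\rho T}$ that does not depend on $N$. For the parameters of $m$ vertices the error is $C\sqrt{m/(N\rho T)}$, provided that $N\rho T\ge C\log N$. These bounds use an explicit finite-$T$ covariance matrix; the limiting matrix costs a further $\sqrt m/T$. Matching lower bounds show that neither term can be improved.
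\end{abstract}

\maketitle

\section{Introduction}

Temporal network data often have many more vertices than snapshots. The maximum-entropy model of Clemente, Tessone and Garlaschelli \cite{CTG} gives each vertex two parameters, which govern the number of its neighbors and the persistence of its edges. Garlaschelli, Mandjes, Pijpers and Wang \cite{GMPW} studied the moment estimator $\hat\theta$ of the resulting vector $\theta\in\R^{2N}$. Their main result is that, for fixed $N$ and $\theta$,
\begin{equation}\label{old}
\sqrt T\,(\hat\theta-\theta)\stackrel{\rm d}{\to}{\rm N}(0,\Sigma^{-1}),\qquad T\to\infty,
\end{equation}
for an explicit matrix $\Sigma$. This leaves open how long a large graph must be observed before a normal approximation becomes accurate.

Our objective is to answer this question. Let the edge probabilities be of order $\rho$, and let $n=N\rho T$. Once $n$ exceeds a multiple of $\log N$, we bound the error of the joint normal approximation for any $m$ vertices, uniformly over convex sets, by a constant times
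\[
\sqrt{m/n}\quad\text{with a finite-$T$ covariance},\qquad
\sqrt{m/n}+\sqrt m/T\quad\text{with the covariance of \eqref{old}}.
\]
Both orders are attained. For the whole vector and bounded parameters, the first error is $O(T^{-1/2})$ \emph{whatever the number of vertices}, while \eqref{old} itself needs $T\gg\sqrt N$ in general. With two snapshots only, any $o(N)$ vertices can be treated jointly.

Two lines of earlier work are relevant.
\begin{itemize}
\item[(a)] The first concerns graph models with vertex parameters. For the static $\beta$-model, uniform consistency is due to Chatterjee, Diaconis and Sly \cite{CDS}, and asymptotic normality of a fixed number of coordinates to Yan and Xu \cite{YX}. Shao et al.\ \cite{Setal} study sparse graphs and high-dimensional normality for a regularized estimator. Vojnovi\'c and Wang \cite{VW} find the order of the existence threshold. For other models with Markovian edges, which are observed in full, Jiang et al.\ \cite{JLYYY} and Zhang, Zhang and Wang \cite{ZZW} bound the errors of the vertex parameters. Our sup-norm bound is of this familiar type. The new part is the sharp normal approximation, up to and including the full dimension.
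\item[(b)] The second concerns Berry--Esseen bounds over convex sets. For independent sums see Bentkus \cite{Ben} and the recent papers \cite{Ling,Zhi}; for nonlinear statistics see \cite{SZ,CYZ}. Take $\rho=1$ and disregard the dependence in time. The sum of third moments of the standardized, linearized estimator is then of order $\sqrt{N/T}$. Any bound proportional to this sum therefore needs $T\gg N$. The fourth-moment bound of Fang and Koike \cite{FK}, which is for sums, retains a factor $N^{1/4}$. We know of no result that yields a bound free of $N$ for the present estimator.
\end{itemize}

Our proof shows that the moments, after adding a bounded noise, satisfy Gaussian integration by parts with a small error in each coordinate. This property survives the passage to the estimator, and the noise is removed at the end. Several ingredients have known origins. Combining Stein's method with smoothness under lattice shifts follows \cite{BLX}. Obtaining such smoothness from local moves is in the spirit of \cite{RR} and of the switchings of \cite{MW}. We also use Stein expansions as in \cite{Bar}, path exchange as in \cite{vdB}, and the Malliavin-type passage from integration by parts to total variation \cite{NP}.

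Section \ref{S2} describes the model. Section \ref{S3} states the upper bounds and proves them, first at the level of the moments and then for the estimator. Section \ref{S4} contains the lower bounds and some examples.

\section{Framework and preliminaries}\label{S2}

\subsection{Dynamic random graph and observation process}
Let $N\ge3$ and $T\ge2$. For an edge $e=ij$, let $A_e(t)\in\{0,1\}$ indicate its presence at time $t\in{\mathbb Z}$. Put
\[
\xi_e=\Big(\sum_{t=1}^TA_e(t),\ \sum_{t=1}^{T-1}A_e(t)A_e(t+1)\Big),\qquad X_i=\sum_{j\ne i}\xi_{ij}.
\]
The data are $X=(X_1,\dots,X_N)$; in the notation of \cite{GMPW}, $X_i=(T\bar k_i,(T-1)\bar h_i)$.

For $x\in\R^{2N}$, the indices $i,j$ refer to vertex blocks $x_i\in\R^2$, and $a,b$ to scalar coordinates. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{L^k}$ for norms of random variables.

\subsection{Probability distribution}
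We use the stationary form of the model, in which \eqref{old} is derived. The vertex parameter is $\theta_i=-(\bar\alpha_i,\bar\beta_i)$ in the notation of \cite{GMPW}. For $w=(u,v)$, let $\Lambda$ be the largest root of $(\Lambda-1)(\Lambda-e^{u+v})=e^u$, and set
\[
\psi(w)=\log\Lambda,\qquad f=1-1/\Lambda,\qquad \ell=1-e^{u+v}/\Lambda .
\]
The map $w\mapsto(f,\ell)$ is a bijection onto $(0,1)^2$, with inverse given by
\begin{equation}\label{inv}
e^u=f\ell/(1-f)^2,\qquad e^{u+v}=(1-\ell)/(1-f).
\end{equation}
The edges are independent stationary Markov chains. Edge $ij$ jumps from $0$ to $1$ with probability $f$ and from $1$ to $0$ with probability $\ell$, both evaluated at $w_{ij}=\theta_i+\theta_j$. Write
\[
p=f/(f+\ell),\qquad q=p(1-\ell),\qquad\lambda=1-f-\ell .
\]
Multiplying transition probabilities shows that a path $(a_1,\dots,a_T)$ with statistic $\xi$ has probability
\begin{equation}\label{path}
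e^{w\cdot\xi-(T-1)\psi(w)}\,\omega_w(a_1)\,\omega_w(a_T),\qquad\omega_w(0)=\sqrt{1-p},\quad\omega_w(1)=\sqrt{pe^{-u}} .
\end{equation}

Throughout we assume that, for some $\kappa\in(0,\frac12]$ and $\rho\in(0,1]$,
\begin{equation}\label{A}\tag{A}
\kappa\rho\le f_{ij}\le\rho,\qquad\min\{1-f_{ij},\ \ell_{ij},\ 1-\ell_{ij}\}\ge\kappa\qquad\text{for all }i\ne j .
\end{equation}
Then $p_{ij}\asymp\rho$, $1-p_{ij}\ge\kappa/2$ and $|\lambda_{ij}|\le1-\kappa$. If $\|\theta\|_\infty$ is bounded, then \eqref{A} holds with $\rho=1$ and with $\kappa$ depending only on the bound. In particular, every fixed $\theta$ is covered. Small $\rho$ gives sparse graphs with persistent edges. We put
\[
n=N\rho T .
\]
The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\kappa$.

\subsection{Underlying Markovian dynamics}
Differentiating \eqref{inv} gives
\begin{equation}\label{diff}
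\nabla\log f=\frac{1-f}{f+\ell}\,(1,\ 1-\ell),\qquad\nabla\log\ell=-\frac{1-\ell}{f+\ell}\,(1,\ 1+f).
\end{equation}
Since $\psi=-\log(1-f)$, it follows that $\nabla\psi=(p,q)$ and
\begin{equation}\label{hess}
\nabla^2\psi=(1-p)\begin{pmatrix}p\frac{1+\lambda}{1-\lambda}&\frac{2q}{1-\lambda}\\[1mm] \frac{2q}{1-\lambda}&q(1+f)+\frac{2q^2}{p(1-\lambda)}\end{pmatrix}.
\end{equation}
These are the limiting covariances found in \cite{GMPW}. For finite $T$, let
\[
{\mathfrak s}_t=\sum_{r=0}^{t-1}(t-r)\lambda^r=\frac t{1-\lambda}-\frac{\lambda(1-\lambda^t)}{(1-\lambda)^2}.
\]
Summing covariances with $\PP(A(t)=1\,|\,A(0)=1)=p+(1-p)\lambda^t$ and $1-q=(1-p)(1+f)$ yields
\begin{equation}\label{cov}
\Cov\,\xi=(1-p)\begin{pmatrix}p(2{\mathfrak s}_T-T)&2q\,{\mathfrak s}_{T-1}\\ 2q\,{\mathfrak s}_{T-1}&(T-1)q(1+f)+2q^2{\mathfrak s}_{T-2}/p\end{pmatrix}.
\end{equation}

For $1\le s\le T-1$, let $E^0_{e,s},E^1_{e,s},E^2_{e,s}$ be the events that $(A_e(s-1),\dots,A_e(s+2))$ equals $0000$, $0100$, $0110$, respectively. By \eqref{A},
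\begin{equation}\label{pat}
\PP(E^0_{e,s})\ge c,\qquad\PP(E^\sigma_{e,s})\ge c\rho\quad(\sigma=1,2).
\end{equation}
Replacing pattern $0$ by pattern $\sigma$ adds $\dd_\sigma$ to $\xi_e$, where $\dd_1=(1,0)$ and $\dd_2=(2,1)$.

\begin{lemma}\label{Ledge}
There is $r_0=r_0(\kappa)>0$ such that, whenever $\|w-w_{ij}\|_\infty\le2r_0$, the following hold at $w$.
\begin{itemize}
\item[(a)] The derivatives of $\psi$ of orders $1,2,3$ are $O(\rho)$, and $\|\Cov\,\xi-T\nabla^2\psi\|\le C\rho$.
\item[(b)] The eigenvalues of $\nabla^2\psi$ and of $T^{-1}\Cov\,\xi$ are $\asymp\rho$.
\end{itemize}
Moreover, with $\mu=\E X$,
\begin{equation}\label{bern}
\PP(|X_a-\mu_a|\ge s)\le2\exp\big(-c\min\{s^2/n,\ s\}\big),\qquad s>0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{diff}, the logarithms of $f,1-f,\ell,1-\ell$ have bounded gradients as long as $\ell\ge\kappa/2$. So for small $r_0$ each of these four numbers changes by a factor of at most $2$ on the stated neighborhood. Thus \eqref{A} and \eqref{pat} persist there with other constants. Again by \eqref{diff}, every derivative of $\psi$ is $f$ times a polynomial in $f$, $\ell$ and $1/(f+\ell)$. Together with \eqref{hess} and \eqref{cov}, this gives (a) and the upper bounds in (b).

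For the lower bounds, condition on the path outside the pairs $\{s,s+1\}$, where $s=1,4,7,\ldots$ and $s\le T-1$. There are at least $T/4$ pairs, and they contribute to $\xi$ additively and independently. By \eqref{pat},
\[
\Var(z\cdot\xi)\ge c\rho T\big((z\cdot\dd_1)^2+(z\cdot\dd_2)^2\big)\ge c\rho T|z|^2 .
\]
Dividing by $T$ and letting $T\to\infty$ gives the bound for $\nabla^2\psi$.

Finally, let $w=w_{ij}$, $\|z\|_\infty\le r_0$ and $h=\omega_w/\omega_{w+z}$. By \eqref{path}, Cauchy--Schwarz and stationarity,
\[
e^{-(T-1)(\psi(w+z)-\psi(w))}\,\E_we^{z\cdot\xi}=\E_{w+z}\big[h(A(1))\,h(A(T))\big]\le\E_{w+z}\,h(A(1))^2=1-p+pe^{z_1}.
\]
As $\E\xi=(Tp,(T-1)q)$, we obtain $\log\E e^{z\cdot(\xi-\E\xi)}\le C\rho T|z|^2$. Independence of the edges and Chernoff's bound give \eqref{bern}.
\end{proof}

\subsection{Matrix estimates}
We write $Q=O^*(s)$ if the $(i,j)$ block of the $2N\times2N$ matrix $Q$ has norm at most $Cs(1_{\{i=j\}}+1/N)$. Such a matrix has operator norm and absolute row and column sums $O(s)$. Also $O^*(s)\,O^*(s')=O^*(ss')$. With
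\[
x_i^*=|x_i|+|x|/\sqrt N,
\]
we have $(Qx)_i^*\le Csx_i^*$. If $x$ is random and $k\ge2$, then $\|x_i^*\|_{L^k}\le2\max_j\|x_j\|_{L^k}$.

Given symmetric $2\times2$ matrices $C_{ij}=C_{ji}$, let ${\mathcal L}(C_{ij})$ be the symmetric matrix with quadratic form $\sum_{i<j}(x_i+x_j)^\top C_{ij}(x_i+x_j)$. The next lemma is a block version of a standard estimate for the $\beta$-model; compare \cite{YX}.

\begin{lemma}\label{Lmat}
If all $C_{ij}$ have eigenvalues $\asymp s$, then ${\mathcal L}={\mathcal L}(C_{ij})$ is positive definite, ${\mathcal L}=O^*(Ns)$ and ${\mathcal L}^{-1}=O^*(1/(Ns))$.
\end{lemma}

\begin{proof}
The bound on ${\mathcal L}$ is immediate. Since $\sum_{i<j}|x_i+x_j|^2=(N-2)|x|^2+|\sum_ix_i|^2$, its eigenvalues are $\asymp Ns$. Split ${\mathcal L}={\mathsf D}+{\mathsf O}$ into diagonal and off-diagonal blocks. Then
\[
{\mathcal L}^{-1}={\mathsf D}^{-1}-{\mathsf D}^{-1}{\mathsf O}{\mathsf D}^{-1}+({\mathsf O}{\mathsf D}^{-1})^\top{\mathcal L}^{-1}({\mathsf O}{\mathsf D}^{-1}).
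\]
The entries of ${\mathsf O}{\mathsf D}^{-1}$ are $O(1/N)$, so its columns have norm $O(N^{-1/2})$. Hence the last two terms have entries $O(1/(N^2s))$.
\end{proof}

\section{Estimator, and its properties}\label{S3}

We first state the main theorem and invert the moment equations. We then prove an integration by parts formula for the moments and carry it over to the estimator.

\subsection{Estimator}
Let $D$ be block diagonal with blocks ${\rm diag}(T,T-1)$, and let $M(\vartheta)=\E_\vartheta X$. Thus $(D^{-1}M(\vartheta))_i=\sum_{j\ne i}\nabla\psi(\vartheta_i+\vartheta_j)$. The estimator of \cite{GMPW} solves
\[
M(\hat\theta)=X .
\]
The Jacobian of $M$ is $J(\vartheta)=D\Sigma(\vartheta)$, where $\Sigma(\vartheta)={\mathcal L}(\nabla^2\psi(\vartheta_i+\vartheta_j))$. By Lemmas \ref{Ledge} and \ref{Lmat}, applied at $\vartheta$, the matrix $\Sigma(\vartheta)$ is positive definite for every $\vartheta$. So $M$ is a diffeomorphism onto an open set, and there is at most one solution. If there is none, we set $\hat\theta=0$.

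Write $\Sigma=\Sigma(\theta)$, which is the matrix in \eqref{old}, and $J=J(\theta)$. Define
\[
V=\Cov\,X={\mathcal L}(\Cov\,\xi_{ij}),\qquad\Sigma_T=TD^{-1}VD^{-1},\qquad\Gamma=J^{-1}VJ^{-\top}=\frac1T\,\Sigma^{-1}\Sigma_T\Sigma^{-1}.
\]
These matrices are explicit by \eqref{hess} and \eqref{cov}. Lemma \ref{Lmat} shows that $V,J,\Gamma^{-1}$ are $O^*(n)$ and that their inverses are $O^*(1/n)$.

Let $S$ be a set of $m\ge1$ vertices. A subscript $S$ denotes restriction to the corresponding $2m$ coordinates. For a covariance matrix $\Gamma'$, put
\[
d_S(\Gamma')=\sup_K\big|\PP(\hat\theta_S-\theta_S\in K)-\PP({\rm N}(0,\Gamma'_S)\in K)\big|,
\]
where $K$ ranges over the convex Borel subsets of $\R^{2m}$.

\begin{theorem}\label{T1}
Assume \eqref{A}. The following hold for all $N\ge3$ and $T\ge2$.
\begin{itemize}
\item[(a)] For $s\in(0,1]$, with probability at least $1-CNe^{-cns^2}$ the moment equations have a solution and $\|\hat\theta-\theta\|_\infty\le s$.
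\item[(b)] For every set $S$ of $m$ vertices,
\[
d_S(\Gamma)\le C\Big(\sqrt{\frac mn}+Ne^{-cn}\Big),\qquad d_S(\Sigma^{-1}/T)\le C\Big(\sqrt{\frac mn}+\frac{\sqrt m}T+Ne^{-cn}\Big).
\]
\item[(c)] If $S$ is the set of all vertices, then
\[
d_S(\Gamma)\le\frac C{\sqrt{\rho T}},\qquad d_S(\Sigma^{-1}/T)\le C\Big(\frac1{\sqrt{\rho T}}+\frac{\sqrt N}T\Big).
\]
\end{itemize}
\end{theorem}

The theorem is trivial for bounded $n$, so from now on $n\ge n_0(\kappa)$ with $n_0$ large. By \eqref{bern}, we then have $\|X_a-\mu_a\|_{L^4}\le C\sqrt n$.

\begin{lemma}\label{Linv}
There is $c_0=c_0(\kappa)>0$ such that $\delta(y)=M^{-1}(y)-\theta$ is defined and smooth on $\cQ=\{y:\|y-\mu\|_\infty<c_0n\}$, with $\|\delta(y)\|_\infty<r_0$. Write $J_y=J(\theta+\delta(y))$. For $y,y'\in\cQ$ and $x\in\R^{2N}$:
\begin{itemize}
\item[(a)] $J_y=O^*(n)$, $J_y^{-1}=O^*(1/n)$, and $\delta(y)-\delta(y')=Q(y-y')$ for some $Q=O^*(1/n)$;
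\item[(b)] $|((J_y-J)^\top x)_i|\le C\,(y-\mu)_i^*\,x_i^*$;
\item[(c)] $\big|\big(y-y'-J_{y'}(\delta(y)-\delta(y'))\big)_i\big|\le Cn^{-1}\big((y-y')_i^*\big)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let ${\mathcal B}=\{\vartheta:\|\vartheta-\theta\|_\infty\le r_0\}$. For $\vartheta,\vartheta'\in{\mathcal B}$ we have $M(\vartheta)-M(\vartheta')=\bar J(\vartheta-\vartheta')$, where $\bar J$ is the average of $J(\cdot)$ over the segment. Lemmas \ref{Ledge} and \ref{Lmat} give $\bar J=O^*(n)$ and $\bar J^{-1}=O^*(1/n)$. For small $c_0$, the boundary of ${\mathcal B}$ is therefore mapped outside $\cQ$. So $M({\rm int}\,{\mathcal B})\cap\cQ$ is open and closed in $\cQ$. It contains $\mu$, and hence equals $\cQ$. This proves the first assertion and (a).

With $\epsilon=\vartheta-\vartheta'$, the bound on the third derivatives of $\psi$ gives
\[
\big|((J(\vartheta)-J(\vartheta'))x)_i\big|\le C\rho T\sum_j(|\epsilon_i|+|\epsilon_j|)(|x_i|+|x_j|)\le Cn\,\epsilon_i^*x_i^*,
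\]
and likewise for the transpose. Combined with (a), this gives (b) and, on integrating along the segment, (c).
\end{proof}

By Lemma \ref{Linv}(a), the event in Theorem \ref{T1}(a) occurs whenever $\|X-\mu\|_\infty<cns$. Thus that part follows from \eqref{bern}.

\subsection{Asymptotic normality of the moments}
A standard normal variable $Z$ satisfies $\E g'(Z)=\E Zg(Z)$. We seek an approximate version of this identity for $X$, with errors controlled by $\|g\|_\infty$. Since $X$ lives on a lattice, we first add noise.

For $a=(i,\sigma)$, let $\dd_a\in\R^{2N}$ have block $\dd_\sigma$ at vertex $i$ and zeros elsewhere. Put
\[
U=\sum_a\eta_a\dd_a,\qquad Y=X+U,
\]
where each $\eta_a$ is a sum of six uniform variables on $[-1,1]$. All these variables are independent of each other and of the graph. Write $U=U'+U''$, where $U''=\sum_a\eta''_a\dd_a$ collects the sixth summands. Note that $\|U\|_\infty\le18$.

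A \emph{local variable with window $I$} is a function of $(A_e(t))_{t\in I}$, for one edge $e$ and a nonempty finite interval $I\subset{\mathbb Z}$. For smooth $g:\R^{2N}\to\R$, define
\[
[g]=\sup\frac{|\E[F\,\partial_a\partial_b\partial_{b'}g(X+z)]|}{|I|^2\,\E|F|}.
\]
The supremum is over all coordinates $a,b,b'$, all $z\in\R^{2N}$, all $I$, and all nonzero local variables $F$ with window $I$.

\begin{lemma}\label{Lsw}
\begin{itemize}
\item[(a)] There are random variables $H_{ab}$ with $\|H_{ab}\|_{L^2}\le C/n$ such that $\E[\partial_a\partial_bg(Y)\,|\,U'']=\E[H_{ab}\,g(Y)\,|\,U'']$ for all smooth $g$.
\item[(b)] For smooth bounded $g$, the function $\bar g(x)=\E g(x+U)$ satisfies $[\bar g]\le Cn^{-3/2}\|g\|_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $(0,1)=\dd_2-2\dd_1$, it suffices to treat derivatives in the directions $\dd_a$.

\emph{Step 1: one difference.} Fix $a=(i,\sigma)$. Let ${\mathcal V}\not\ni i$ be a set of at least $\max\{2,cN\}$ vertices, and let ${\mathcal T}\subset\{1,\dots,T-1\}$ be an interval with at least $cT$ points. For $\sigma'\in\{0,\sigma\}$ put
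\[
R_e^{\sigma'}=\frac1{|{\mathcal T}|}\sum_{s\in{\mathcal T}}\frac{1(E_{e,s}^{\sigma'})}{\PP(E_{e,s}^{\sigma'})}.
\]
This variable has mean $1$. The indicators at times $s,t$ have covariance at most $C\,\PP(E_{e,s}^{\sigma'})(1-\kappa)^{|s-t|}$ in absolute value. So \eqref{pat} gives $\Var R_e^0\le C/T$ and $\Var R_e^\sigma\le C/(\rho T)$.

Let $R^+$ and $R^-$ be the averages, over pairs $\{j,l\}\subset{\mathcal V}$, of
\[
R_{ij}^\sigma R_{il}^\sigma R_{jl}^0\qquad\text{and}\qquad R_{ij}^0R_{il}^0R_{jl}^\sigma,
\]
respectively. Both have mean $1$. Terms with disjoint pairs are independent. Terms whose pairs share one vertex share one edge, and have covariance $O(1/(\rho T))$. Each term has variance $O(1/(\rho T)+1/(\rho T)^2)$. Hence $\Var R^\pm\le C/n$.

Fix $j,l$ and one time in ${\mathcal T}$ for each of the edges $ij,il,jl$. Switching their patterns from $(0,0,\sigma)$ to $(\sigma,\sigma,0)$ adds $2\dd_a$ to $X$, because the changes at $j$ and $l$ cancel. All patterns begin and end with $0$. By the Markov property, the conditional law of the remaining variables is therefore the same given either triple of patterns. Let $F$ be any function of the graph that does not depend on the variables that can be switched. Averaging over the choices gives, for every function $\varphi$,
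\[
\E[FR^+\varphi(X-\dd_a)]=\E[FR^-\varphi(X+\dd_a)].
\]
Set $\Delta_a\varphi(x)=\frac12(\varphi(x+\dd_a)-\varphi(x-\dd_a))$, $Z^+=\frac12(1-R^-)$ and $Z^-=\frac12(R^+-1)$. Then
\begin{equation}\label{one}
\E[F\Delta_a\varphi(X)]=\sum_{\epsilon=\pm}\E[FZ^\epsilon\varphi(X+\epsilon\dd_a)],\qquad\|Z^\pm\|_{L^2}\le Cn^{-1/2}.
\end{equation}

\emph{Step 2: several differences.} Let $k\le3$ and $a_r=(i_r,\sigma_r)$ for $r\le k$. Let $F$ be a local variable on an edge $e$ with window $I$. We choose a separate region $({\mathcal V}_r,{\mathcal T}_r)$ for each $r$.

If $N\ge11$, take ${\mathcal T}_r=\{1,\dots,T-1\}$ and disjoint sets ${\mathcal V}_r$ of size $\lfloor(N-5)/3\rfloor$ that avoid $i_1,\dots,i_k$ and the ends of $e$. Then $F$ and the pairs $(Z_r^+,Z_r^-)$ involve disjoint sets of edges, so they are independent.

If $N\le10$, then $T\ge\rho T\ge n/10$ is large. Suppose that $|I|\le T/20$. Let ${\mathcal V}_r$ consist of all vertices other than $i_r$. Take intervals ${\mathcal T}_r$ of length $\lceil T/20\rceil$, at distance at least $T/20$ from each other and from $I$. Over $t\ge T/20-3$ steps, the ratio of an edge's transition probability to its stationary probability is at most
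\[
1+C(1-\kappa)^t/\rho\le1+C/(\rho T)\le C .
\]
There are at most $45$ edges. So the joint law of $F$ and the pairs $(Z_r^+,Z_r^-)$ is at most $C$ times the product of their laws.

In both cases we may apply \eqref{one} successively, and obtain
\begin{equation}\label{many}
\E[F\Delta_{a_1}\!\cdots\Delta_{a_k}\varphi(X)]=\sum_{\epsilon\in\{\pm\}^k}\E\Big[F\prod_rZ_r^{\epsilon_r}\ \varphi\Big(X+\sum_r\epsilon_r\dd_{a_r}\Big)\Big].
\end{equation}
Moreover, $\E|F\prod_rZ_r^{\epsilon_r}|\le Cn^{-k/2}\E|F|$ and $\|\prod_rZ_r^{\epsilon_r}\|_{L^2}\le Cn^{-k/2}$.

\emph{Step 3: derivatives.} Averaging $\partial_{\dd_a}g(x+s\dd_a)$ over $s\in[-1,1]$ gives $\Delta_ag(x)$. Hence
\[
\E\,\partial_{\dd_{a_1}}\!\cdots\partial_{\dd_{a_k}}g(x+U')=\Delta_{a_1}\!\cdots\Delta_{a_k}\varphi(x),\qquad\varphi(x)=\E g(x+U^\circ),
\]
where $U^\circ$ is $U'$ with one uniform summand deleted for each $r$. Take $k=3$ and apply \eqref{many} to translates of $g$. This proves (b), except when $N\le10$ and $|I|>T/20$. In that case $n^{3/2}\le C|I|^2$, and the trivial bound $\E|F|\,\|g\|_\infty$ suffices.

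For (a), take $k=2$, $F=1$ and $I=\{1\}$. A sum of five uniforms has density at least $c(5-|s|)_+^4$. If one or two summands are replaced by constants $\pm1$, the density is at most $C(5-|s|)_+^2$. Hence the law of $U^\circ+\epsilon_1\dd_{a_1}+\epsilon_2\dd_{a_2}$ has a density $h_\epsilon$ with respect to the law of $U'$, and $\|h_\epsilon(U')\|_{L^2}\le C$. Applying \eqref{many} to $g(\cdot+U'')$ proves (a) with the weight $\sum_\epsilon Z_1^{\epsilon_1}Z_2^{\epsilon_2}h_\epsilon(U')$.
\end{proof}

\begin{lemma}\label{Lexp}
There are numbers $\varkappa_{abb'}$ with $\sum_{b,b'}|\varkappa_{abb'}|\le Cn$ such that, for all $a$ and all smooth $g$,
\[
\Big|\E[(X_a-\mu_a)g(X)]-\sum_bV_{ab}\,\E\partial_bg(X)-\sum_{b,b'}\varkappa_{abb'}\,\E\partial_b\partial_{b'}g(X)\Big|\le Cn\,[g].
\]
\end{lemma}

\begin{proof}
We prove the following claim by induction on $k=0,1,2,3$. For each local variable $F$ with window $I$, there is a differential operator ${\mathcal D}$ of order less than $k$, with constant coefficients of total absolute value at most $C|I|^k\E|F|$, such that
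\begin{equation}\label{claim}
\big|\E[Fg_1(X)]-\E[{\mathcal D}g_1(X)]\big|\le C|I|^{k+2}\,\E|F|\,[g]
\end{equation}
for every smooth $g$ and every partial derivative $g_1$ of $g$ of order $3-k$. For $k=0$ take ${\mathcal D}=0$; the claim is then the definition of $[g]$.

Let $k\ge1$, let $e$ be the edge of $F$, and let $A'$ be an independent copy of $A_e$. Let $I'$ extend from the last time before $I$ to the first time after $I$ at which $A_e$ and $A'$ both vanish. The chains are reversible, and in each step they both move to $0$ with probability at least $\kappa^2$. Thus
\begin{equation}\label{geo}
\E[|F|\,|I'|^s]\le C|I|^s\,\E|F|,\qquad s\le5 .
\end{equation}

Exchange $A_e$ and $A'$ on $I'$. This leaves $I'$ unchanged and, by the Markov property, preserves the joint law. It turns $X$ into $X+\zeta$, where $\zeta$ has at most four nonzero coordinates, each bounded by $|I'|$. Let $F'$ be the value of $F$ on the path $A'$. Then
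\[
\E F\ \E g_1(X)=\E[F'g_1(X)]=\E[Fg_1(X+\zeta)].
\]
The event $\{I'=L,\zeta=z\}$ depends only on the two paths on $L$. So $F_{L,z}=F\,\PP(I'=L,\zeta=z\,|\,A_e)$ is a local variable with window $L$. By \eqref{geo}, $\sum_{L,z}|L|^s\E|F_{L,z}|\le C|I|^s\E|F|$. Taylor's formula, with multi-indices $\nu$, gives
\begin{align*}
\E[Fg_1(X)]=\E F\ \E g_1(X)&-\sum_{L,z}\ \sum_{1\le|\nu|<k}\frac{z^\nu}{\nu!}\,\E[F_{L,z}\,\partial^\nu g_1(X)]\\
&-\sum_{L,z}\ \sum_{|\nu|=k}\frac{k\,z^\nu}{\nu!}\int_0^1(1-s)^{k-1}\,\E[F_{L,z}\,\partial^\nu g_1(X+sz)]\,ds .
\end{align*}
Here $\sum_{|\nu|=j}|z^\nu|\le(4|L|)^j$. The last line is therefore at most $C\sum_{L,z}|L|^{k+2}\E|F_{L,z}|\,[g]$ in absolute value. To the terms with $|\nu|=j<k$, apply the claim for $k-j$. They produce coefficients of total size at most $C\sum_{L,z}|L|^k\E|F_{L,z}|$ and errors at most $C\sum_{L,z}|L|^{k+2}\E|F_{L,z}|\,[g]$. This proves the claim.

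Now $X_a-\mu_a$ is a sum of at most $NT$ centered local variables, each with $|I|\le2$ and $\E|F|\le C\rho$. Summing \eqref{claim} with $k=3$ gives an operator of order at most two, with coefficients of total size $O(n)$ and error at most $Cn[g]$. The functions $g=1$ and $g=x_b-\mu_b$ have $[g]=0$. Inserting them shows that the constant coefficient is $0$ and that the coefficient of $\partial_b$ is $V_{ab}$.
\end{proof}

\begin{proposition}\label{Pscore}
There is a random vector ${\mathcal E}$ with $\max_a\|{\mathcal E}_a\|_{L^2}\le C/n$ such that, for all $a$ and all smooth bounded $g$,
\[
\big|\E\,\partial_ag(Y)-\E\big[(V^{-1}(Y-\mu)+{\mathcal E})_a\,g(Y)\big]\big|\le Cn^{-3/2}\|g\|_\infty .
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{Lexp} to $\bar g$ and use both parts of Lemma \ref{Lsw}. With $\tilde H_a=U_a+\sum_{b,b'}\varkappa_{abb'}H_{bb'}$, this gives
\[
\Big|\sum_bV_{ab}\,\E\partial_bg(Y)-\E[(Y_a-\mu_a-\tilde H_a)g(Y)]\Big|\le Cn^{-1/2}\|g\|_\infty,\qquad\|\tilde H_a\|_{L^2}\le C .
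\]
Multiply by $V^{-1}=O^*(1/n)$ and take ${\mathcal E}=-V^{-1}\tilde H$.
\end{proof}

\subsection{Asymptotic normality of the estimator}
In this subsection we assume $m\le n$, since otherwise Theorem \ref{T1}(b) is trivial. Let $\Pi x=x_S$ and
\[
\Phi(y)=\Gamma_S^{-1/2}\Pi\,\delta(y)\quad(y\in\cQ),\qquad\Phi(y)=0\quad(y\notin\cQ).
\]
On $\{X\in\cQ\}$, the standardized estimator equals $\Phi(X)$. We have $\|\Gamma_S^{-1/2}\|\le C\sqrt n$. So the Jacobian $\Phi'(y)=\Gamma_S^{-1/2}\Pi J_y^{-1}$ has norm at most $Cn^{-1/2}$. Let $\gamma$ denote the standard normal law.

\begin{proposition}\label{PTV}
The total variation distance between the law of $\Phi(Y)$ and $\gamma$ is at most $C(\sqrt{m/n}+Ne^{-cn})$.
\end{proposition}

\begin{proof}
Let $\varphi:\R^{2m}\to[0,1]$ be smooth with compact support. Let $P_t$ be the Ornstein--Uhlenbeck semigroup, and put $g=-\int_0^\infty\nabla P_t\varphi\,dt$, as in \cite{Got}. Mehler's formula gives $|\nabla P_t\varphi|\le e^{-t}(1-e^{-2t})^{-1/2}$. Hence $g$ is a smooth vector field with
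\[
|g|\le\pi/2,\qquad{\rm div}\,g(x)-x\cdot g(x)=\varphi(x)-\gamma(\varphi).
\]
Let $\chi(y)=\prod_a\chi_0((y_a-\mu_a)/(c_0n))$, where $\chi_0:\R\to[0,1]$ is smooth, equal to $1$ on $[-\frac12,\frac12]$, and supported in $(-1,1)$. Then $|\partial_a\chi|\le C/n$, and $\PP(\chi(Y)\ne1)\le CNe^{-cn}$ by \eqref{bern}. Define
\[
B=\Gamma\,\Pi^\top\Gamma_S^{-1/2},\qquad{\mathbf v}(y)=\chi(y)\,J_yB\,g(\Phi(y)).
\]
The matrix $B$ is chosen so that, on $\cQ$,
\begin{equation}\label{Bid}
\Phi'(y)J_yB=\Id,\qquad B^\top\Gamma^{-1}\delta(y)=\Phi(y).
\end{equation}
The first identity gives
\[
{\rm div}\,{\mathbf v}=\chi\,({\rm div}\,g)(\Phi)+(J_y^\top\nabla\chi+\chi\tau)^\top Bg(\Phi),\qquad\tau_b=\sum_a\frac{\partial(J_y)_{ab}}{\partial y_a}.
\]
By the chain rule and the symmetry of the second derivatives of $M$, we have $\tau_b={\rm tr}(\Sigma(\vartheta)^{-1}\partial_b\Sigma(\vartheta))$ at $\vartheta=\theta+\delta(y)$. Only $N-1$ edges contribute to $\partial_b\Sigma(\vartheta)$, so its entries have total absolute value $O(N\rho)$. The entries of $\Sigma(\vartheta)^{-1}$ are $O(1/(N\rho))$. Thus $|\tau_b|\le C$.

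The vector $\Pi^\top\Gamma_S^{-1/2}g$ is supported on $S$ and has entries $O(\sqrt n)$. Since $J_y\Gamma=O^*(1)$,
\[
\sum_a\|{\mathbf v}_a\|_\infty\le C\sqrt n\sum_i\big(1_{\{i\in S\}}+m/N\big)\le Cm\sqrt n .
\]
Apply Proposition \ref{Pscore} to each ${\mathbf v}_a$, sum over $a$, and use the second identity in \eqref{Bid}. With all functions evaluated at $Y$, this yields
\begin{equation}\label{stein}
\E\big[\chi\,(\varphi(\Phi)-\gamma(\varphi))\big]=\E[\Upsilon^\top Bg(\Phi)]+O(m/n).
\end{equation}
Here $\Upsilon=0$ if $Y\notin\cQ$, and otherwise
\[
\Upsilon=\chi\big(J_Y^\top V^{-1}(Y-\mu)-\Gamma^{-1}\delta\big)+J_Y^\top(\chi{\mathcal E}-\nabla\chi)-\chi\tau .
\]
The last two terms are $O(1)$ in $L^2$ in each coordinate. Since $\Gamma^{-1}=J^\top V^{-1}J$, the first bracket equals
\[
(J_Y-J)^\top V^{-1}(Y-\mu)+J^\top V^{-1}(Y-\mu-J\delta).
\]
By Lemma \ref{Linv}(b,c), the $i$th blocks of $(J_Y-J)^\top V^{-1}(Y-\mu)$ and of $Y-\mu-J\delta$ are at most $Cn^{-1}((Y-\mu)_i^*)^2$. This is $O(1)$ in $L^2$, and $J^\top V^{-1}=O^*(1)$. Therefore $\max_a\|\Upsilon_a\|_{L^2}\le C$. As $\Gamma=O^*(1/n)$,
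\[
\E|B^\top\Upsilon|\le C\sqrt n\,\Big(\sum_{i\in S}\E|(\Gamma\Upsilon)_i|^2\Big)^{1/2}\le C\sqrt{m/n}.
\]
Insert this in \eqref{stein}, remove $\chi$ at a cost $CNe^{-cn}$, and take the supremum over $\varphi$.
\end{proof}

It remains to remove the noise. The difference $\Phi(Y)-\Phi(X)$ may have length of order $\sqrt{m/n}$, which is too large for a direct argument. We use instead that it is small in each single direction.

For convex $K\subset\R^k$, let $K^s=\{x:{\rm dist}(x,K)\le s\}$, and let $K^{-s}$ be the set of centers of closed balls of radius $s$ contained in $K$. Ball's theorem on Gaussian perimeter \cite{Ball} (see also \cite{Ben,Raic}) gives
\begin{equation}\label{ball}
\gamma(K^s\setminus K)\le\beta s,\qquad\gamma(K\setminus K^{-s})\le\beta s,\qquad\beta=Ck^{1/4},
\end{equation}
with an absolute constant $C$.

\begin{lemma}\label{Lsm}
Let $W,\tilde W$ be random vectors in $\R^k$, with $W$ taking finitely many values, and let $\Xi=\tilde W-W$. Suppose that the law of $\tilde W$ is within $\epsilon$ of $\gamma$ in total variation. Suppose also that, for an event $G$ with $\PP(G^c)\le\epsilon$,
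\[
\E[1_G\,\Xi\Xi^\top\,|\,W]\preceq h^2\Id,\qquad\E[1_G\,\Xi\Xi^\top\,|\,\tilde W]\preceq h^2\Id .
\]
Then $|\PP(W\in K)-\gamma(K)|\le C(\epsilon+k^{1/4}h)$ for all convex Borel sets $K$.
\end{lemma}

\begin{proof}
Let $K$ be nonempty and $r={\rm dist}(\tilde W,K)$. If $r>0$, let $\nu$ be the unit vector pointing to $\tilde W$ from its nearest point in the closure of $K$. Then $W\in K$ forces $\nu\cdot\Xi\ge r$. Chebyshev's inequality given $\tilde W$, followed by \eqref{ball}, yields
\begin{equation}\label{up}
\PP(W\in K)\le\epsilon+\E\min\{1,h^2/r^2\}\le2\epsilon+\int_h^\infty\gamma(K^s)\,\frac{2h^2}{s^3}\,ds\le\gamma(K)+\epsilon',
\end{equation}
where $\epsilon'=2\epsilon+2\beta h$.

For the other direction, put $\Delta=\gamma(K)-\PP(W\in K)$ and $r'={\rm dist}(W,K)$. If $W\notin K$, there is a unit vector $\nu=\nu(W)$ with $\nu\cdot(W-x)\ge r'$ for all $x\in K$. If also $\tilde W\in K^{-2h}$, then $x=\tilde W+2h\nu\in K$, and so $|\nu\cdot\Xi|\ge r'+2h$. Chebyshev's inequality given $W$ shows that
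\[
\PP(G,\ W\notin K,\ \tilde W\in K^{-2h})\le\E\,\frac{h^2\,1_{\{W\notin K\}}}{(r'+2h)^2}=\int_0^\infty\PP(W\in K^s\setminus K)\,\frac{2h^2}{(s+2h)^3}\,ds .
\]
By \eqref{up} for $K^s$, we have $\PP(W\in K^s\setminus K)\le\Delta+\epsilon'+\beta s$. So the integral is at most $(\Delta+\epsilon')/4+\beta h/2$. Hence
\[
\gamma(K)-2\beta h-\epsilon\le\PP(\tilde W\in K^{-2h})\le\PP(W\in K)+\epsilon+(\Delta+\epsilon')/4+\beta h/2,
\]
which gives $\frac34\Delta\le C(\epsilon+\beta h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(b,c)]
Take $W=\Phi(X)$ and $\tilde W=\Phi(Y)$. The event $G_0=\{X\in\cQ,\,Y\in\cQ\}$ has probability at least $1-CNe^{-cn}$. On $G_0$, Lemma \ref{Linv}(a,c) gives $\|\delta(Y)-\delta(X)-J_y^{-1}U\|_\infty\le Cn^{-2}$ for $y\in\{X,Y\}$. Since $m\le n$, it follows that
\begin{equation}\label{lin}
|\Xi-\Phi'(y)U|\le C/n,\qquad y\in\{X,Y\}.
\end{equation}
The noise $U$ is independent of $X$, and $\|\Cov\,U\|\le C$. Hence $\E[1_{G_0}\Xi\Xi^\top|X]\preceq Cn^{-1}\Id$.

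Next we condition on $Y$. A uniform variable $\eta$ on $[-1,1]$ satisfies $\E\,\eta g(\eta)=\frac12\E(1-\eta^2)g'(\eta)$. For $a\ne b$ and smooth $g$, exchangeability of the six summands therefore gives
\[
\E[\eta_a\eta_b\,g(Y)]=36\,\E[\eta_a''\eta_b''\,g(Y)]=9\,\E\big[(1-(\eta_a'')^2)(1-(\eta_b'')^2)\,\partial_{\dd_a}\partial_{\dd_b}g(Y)\big].
\]
By Lemma \ref{Lsw}(a), this is at most $Cn^{-1}\|g(Y)\|_{L^2}$ in absolute value. So $\|\E[\eta_a\eta_b|Y]\|_{L^2}\le C/n$.

Consequently $\E[UU^\top|Y]$ is the sum of a block diagonal matrix of bounded norm and a matrix $\Omega$ whose entries are $O(1/n)$ in $L^2$. On $\{Y\in\cQ\}$, the entries of $J_Y^{-1}\Omega J_Y^{-\top}$ are $O(n^{-3})$ in $L^2$. Bounding the operator norm of its $S$-submatrix by the Frobenius norm, we get
\[
\E\big[1_{\{Y\in\cQ\}}\,\|\Phi'(Y)\,\Omega\,\Phi'(Y)^\top\|^2\big]\le Cm^2/n^4 .
\]
Let $G$ be the part of $G_0$ on which $\|\Phi'(Y)\Omega\Phi'(Y)^\top\|\le1/n$. This extra condition depends only on $Y$. By Markov's inequality, $\PP(G^c)\le C(Ne^{-cn}+m^2/n^2)$. By \eqref{lin}, $\E[1_G\Xi\Xi^\top|Y]\preceq Cn^{-1}\Id$.

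Proposition \ref{PTV} and Lemma \ref{Lsm}, with $k=2m$ and $h=Cn^{-1/2}$, now give the bound on $d_S(\Gamma)$.

By Lemma \ref{Ledge}(a), $\|\Sigma_T-\Sigma\|\le CN\rho/T$, and so $\|\Gamma-\Sigma^{-1}/T\|\le C/(nT)$. Both $\Gamma$ and $\Sigma^{-1}/T$ have eigenvalues $\asymp1/n$. The two normal laws on $\R^{2m}$ thus have relative entropy at most $Cm/T^2$. Pinsker's inequality gives the second bound in (b).

For (c), take $m=N$ and note that $Ne^{-cn}\le CN/n=C/(\rho T)$. We may assume $\rho T\ge1$, so this term is absorbed.
\end{proof}

\section{Sharpness and illustrations}\label{S4}

\subsection{Lower bounds}
The first term in Theorem \ref{T1}(b) is forced by the bias of the estimator. The second is forced by the difference between $\Sigma_T$ and $\Sigma$.

\begin{theorem}\label{T2}
There are $\rho_0,C_0>0$, depending only on $\kappa$, with the following property. Assume \eqref{A}, $\rho\le\rho_0$ and $n\ge C_0\log N$. Suppose that either
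\begin{itemize}
\item[(I)] $S$ is the set of all vertices, and $\theta$ is arbitrary; or
\item[(II)] $S$ is arbitrary, and $\theta_1=\dots=\theta_N$.
\end{itemize}
Then $d_S(\Gamma')\ge c\min\{1,\sqrt{m/n}\}$ for every covariance matrix $\Gamma'$, and
\[
d_S(\Gamma)\asymp\min\Big\{1,\sqrt{\frac mn}\Big\},\qquad d_S(\Sigma^{-1}/T)\asymp\min\Big\{1,\sqrt{\frac mn}+\frac{\sqrt m}T\Big\}.
\]
\end{theorem}

\begin{proof}
For large $C_0$, the number $n$ is large and $\PP(X\notin\cQ)\le CNe^{-cn}\le n^{-2}$. So the upper bounds follow from Theorem \ref{T1}.

\emph{Step 1: a biased linear functional.} Let $z=(1,-1)$. By \eqref{diff}, $\partial_z\log f=1+O(f)$ and $\partial_z\ell=O(f)$. Each entry of $\nabla^2\psi$ is $f$ times a polynomial in $f$, $\ell$ and $1/(f+\ell)$. Hence, for small $\rho_0$,
\begin{equation}\label{pos}
\partial_z\nabla^2\psi=\nabla^2\psi+O(\rho^2)\succeq c\rho\,\Id
\end{equation}
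on the neighborhoods of Lemma \ref{Ledge}.

Choose $S'\subset S$ of size $k=\min\{m,\lfloor h_0^2n\rfloor\}$, where $h_0=h_0(\kappa)$ is small and will be fixed below. We take $C_0$ so large that $k\ge1$, and put $h=\sqrt{k/n}$. Define $t\in\R^N$ by
\[
t_i=1_{\{i\in S'\}}\quad\text{in case (I)},\qquad t_i=1_{\{i\in S'\}}-\frac k{2N-2}\quad\text{in case (II)},
\]
and let ${\mathbf t}=(t_iz)_{i\le N}$. In case (II), $\Sigma=((N-2)\Id+{\mathbf 1}{\mathbf 1}^\top)\otimes\nabla^2\psi$. So in both cases $\Sigma{\mathbf t}$ is supported on $S$. Also
\[
\|t\|_\infty\le1,\qquad\sum_i|t_i|\le2k,\qquad\sum_it_i\ge k/4,\qquad|t|^2\asymp k .
\]

Put $\delta=\delta(X)$ if $X\in\cQ$, and $\delta=0$ otherwise. Let $\delta_{ij}=\delta_i+\delta_j$. On $\{X\in\cQ\}$, Taylor's formula gives $z\cdot(D^{-1}(X-\mu))_i=z\cdot(\Sigma\delta)_i+{\mathcal R}_i$, where
\[
{\mathcal R}_i=\sum_{j\ne i}\int_0^1(1-s)\,\delta_{ij}^\top\,\partial_z\nabla^2\psi(w_{ij}+s\delta_{ij})\,\delta_{ij}\,ds\ \asymp\ \rho\sum_{j\ne i}|\delta_{ij}|^2
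\]
by \eqref{pos}. Lemma \ref{Linv} and $\PP(X\notin\cQ)\le n^{-2}$ give $\|\delta_i\|_{L^4}\le Cn^{-1/2}$ and $\|\delta_i-(J^{-1}(X-\mu))_i\|_{L^2}\le C/n$. The vector $J^{-1}(X-\mu)$ has covariance $\Gamma\succeq cn^{-1}\Id$, so $\E|\delta_{ij}|^2\ge c/n$. Therefore
\[
\E{\mathcal R}_i\ge c/T,\qquad\|{\mathcal R}_i\|_{L^2}\le C/T .
\]
In case (II), $\E{\mathcal R}_i$ does not depend on $i$, by symmetry.

Let $\varsigma^2=\Var({\mathbf t}^\top D^{-1}X)\asymp kn/T^2$, and define
\[
W={\mathbf t}^\top\Sigma(\hat\theta-\theta)/\varsigma,\qquad\pi=D^{-1}{\mathbf t}/\varsigma,\qquad L=\pi\cdot(X-\mu),\qquad R=\sum_it_i{\mathcal R}_i/\varsigma .
\]
Then $W$ is a linear function of $\hat\theta_S-\theta_S$, and $W=L-R$ on $\{X\in\cQ\}$. Moreover,
\[
\E L^2=1,\qquad\E R\ge c_1h,\qquad\|R\|_{L^2}\le Ch,\qquad\sum_a|\pi_a|\le Ch,\qquad\|\pi\|_\infty\le Cn^{-1/2},
\]
for some $c_1=c_1(\kappa)>0$.

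\emph{Step 2: detecting the bias.} Fix an even smooth function $\phi_0$ with compact support and $\phi_0(0)=1$. For $r\ge1$, put $\phi(x)=\phi_0(x/r)$ and $\Psi(x)=x\phi(x)-\phi'(x)$. Then $\Psi$ is odd, and
\[
\|\Psi\|_\infty+\int|\Psi'|\le Cr,\qquad\|\Psi''\|_\infty\le C,\qquad|\Psi'(x)-1|\le C(1+|x|)/r .
\]
Apply Lemma \ref{Lexp} to $g(x)=\phi(\pi\cdot(x-\mu))$, multiply by $\pi_a$, and sum over $a$. This gives
\[
|\E\Psi(L)|\le Chn\big(\|\pi\|_\infty^2\|\phi''\|_\infty+\|\pi\|_\infty^3\|\phi'''\|_\infty\big)\le Ch/r^2 .
\]
Consequently,
\[
\E\Psi(W)\le\E\Psi(L)-\E[\Psi'(L)R]+C\,\E R^2+Crn^{-2}\le-c_1h+Ch/r+Ch^2+Crn^{-2}.
\]
Choose $r$ large, then $h_0$ small, and then $C_0$ large. Since $n^{-1/2}\le h\le h_0$, the right-hand side is at most $-c_1h/2$.

Under any centered normal law, $\Psi$ has mean zero. Half-spaces are convex, so $|\E\Psi(W)|\le d_S(\Gamma')\int|\Psi'|$. We conclude that $d_S(\Gamma')\ge ch\ge c\min\{1,\sqrt{m/n}\}$.

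\emph{Step 3: the limiting covariance.} Take $\rho_0\le\kappa/2$, so that $\lambda_{ij}\ge\kappa/2$. By \eqref{hess} and \eqref{cov}, the ratio of the upper left entries of $T^{-1}\Cov\,\xi$ and $\nabla^2\psi$ is
\[
1-\frac{2\lambda(1-\lambda^T)}{T(1-\lambda^2)}\le1-\frac\kappa T .
\]
Thus ${\mathbf t}^\top\Sigma_T{\mathbf t}\le(1-\kappa/T)\,{\mathbf t}^\top\Sigma{\mathbf t}$ for all vectors ${\mathbf t}=((t_i,0))_{i\le N}$. In both cases there is an $m$-dimensional space of such vectors for which $\Sigma{\mathbf t}$ is supported on $S$. The functional $x\mapsto{\mathbf t}^\top\Sigma x$ has variance ${\mathbf t}^\top\Sigma_T{\mathbf t}/T$ under ${\rm N}(0,\Gamma)$, and ${\mathbf t}^\top\Sigma{\mathbf t}/T$ under ${\rm N}(0,\Sigma^{-1}/T)$.

Hence some linear map $\R^{2m}\to\R^m$ sends ${\rm N}(0,(\Sigma^{-1}/T)_S)$ to $\gamma$, and sends ${\rm N}(0,\Gamma_S)$ to a centered normal law with covariance at most $(1-\kappa/T)\Id$. On the centered ball of radius $\sqrt m$, these two laws differ by at least
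\[
\PP(m<\chi^2_m\le m+\kappa m/T)\ge c\min\{1,\sqrt m/T\},
\]
because the $\chi_m^2$ density is at least $c/\sqrt m$ on $[m,m+\sqrt m]$. By the triangle inequality,
\[
d_S(\Sigma^{-1}/T)\ge c\min\{1,\sqrt m/T\}-C\min\{1,\sqrt{m/n}\}.
\]
A suitable convex combination of this bound and the bound of Step 2 completes the proof.
\end{proof}

A condition of the form $n\ge C\log N$ cannot be dropped. An edge is absent at all $T$ epochs with probability $(1-p)(1-f)^{T-1}\ge e^{-C\rho T}$. Let $N\to\infty$ with $n\le c\log N$, for a small $c$, and fix $\lfloor N^{1/4}\rfloor$ vertices. With probability tending to one, no edge among them ever appears. Each of them, independently, has no edge to the other vertices with probability at least $e^{-Cn}\ge N^{-1/8}$. So with probability tending to one some $X_i$ vanishes, and then the moment equations have no solution.

\subsection{Illustrations}
We close with three consequences.

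\emph{Bounded parameters.} Here $\rho=1$. For fixed $N$, Theorem \ref{T1}(c) gives \eqref{old} with rate $T^{-1/2}$. For any $N$, the set of $\vartheta$ for which $(\hat\theta-\vartheta)^\top\Gamma(\vartheta)^{-1}(\hat\theta-\vartheta)$ is below a given $\chi^2_{2N}$ quantile has coverage error at most $C/\sqrt T$; here $\Gamma(\vartheta)$ is $\Gamma$ computed at $\vartheta$. Theorem \ref{T2} applies, for instance, when all edges have $\ell=\frac12$ and the same small fixed $f$. For these dense graphs, the approximation of the whole vector by ${\rm N}(0,\Gamma)$ has vanishing error if and only if $T\to\infty$. The approximation \eqref{old} has vanishing error if and only if $T/\sqrt N\to\infty$.

\emph{Two snapshots.} For bounded parameters and $T=2$, the estimates for any $m$ vertices are jointly normal up to an error $C\sqrt{m/N}$.

\emph{Bounded expected degrees.} If $\rho=1/N$, then $n=T$. With $T\ge C\log N$ snapshots, the estimates for any $m$ vertices are jointly normal up to an error $C\sqrt{m/T}$.

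We have not tracked how the constants depend on $\kappa$. The results therefore do not cover unbounded ratios between edge probabilities, or edge lifetimes that diverge or tend to one. The lower bounds concern centered normal laws, and say nothing about bias-corrected estimators.

\begin{thebibliography}{99}
\bibitem{Ball} K. Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} 10 (1993).
\bibitem{Bar} A.D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probab. Theory Related Fields} 72 (1986).
\bibitem{BLX} A.D. Barbour, M.J. Luczak and A. Xia. Multivariate approximation in total variation, II: discrete normal approximation. arXiv:1612.07519.
\bibitem{Ben} V. Bentkus. On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference} 113 (2003).
\bibitem{vdB} J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.} 152 (1993).
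\bibitem{CYZ} Z.-J. Cai, J.-C. Yang and Z.-S. Zhang. Improved Berry--Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022.
\bibitem{CDS} S. Chatterjee, P. Diaconis and A. Sly. Random graphs with a given degree sequence. \emph{Ann. Appl. Probab.} 21 (2011).
\bibitem{CTG} G.V. Clemente, C.J. Tessone and D. Garlaschelli. Temporal networks with node-specific memory: unbiased inference of transition probabilities, relaxation times, and structural breaks. \emph{Phys. Rev. Research} 6 (2024), 043257.
\bibitem{FK} X. Fang and Y. Koike. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. \emph{Ann. Appl. Probab.} 34 (2024).
\bibitem{GMPW} D. Garlaschelli, M. Mandjes, F.P. Pijpers and J. Wang. Analysis of a maximum-entropy based estimator for dynamic random graph models. arXiv:2606.32013.
\bibitem{Got} F. G\"otze. On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.} 19 (1991).
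\bibitem{JLYYY} B. Jiang, C. Leng, T. Yan, Q. Yao and X. Yu. A two-way heterogeneity model for dynamic networks. arXiv:2305.12643.
\bibitem{Ling} Z. Ling. The multivariate Berry--Esseen theorem with an absolute constant. arXiv:2611.02195.
\bibitem{MW} B.D. McKay and N.C. Wormald. Asymptotic enumeration by degree sequence of graphs with degrees $o(n^{1/2})$. \emph{Combinatorica} 11 (1991).
\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{Raic} M. Rai\v{c}. A multivariate Berry--Esseen theorem with explicit constants. \emph{Bernoulli} 25 (2019).
\bibitem{RR} A. R\"ollin and N. Ross. Local limit theorems via Landau--Kolmogorov inequalities. \emph{Bernoulli} 21 (2015).
\bibitem{Setal} M. Shao, Y. Zhang, Q. Wang, Y. Zhang, J. Luo and T. Yan. $L$-2 regularized maximum likelihood for $\beta$-model in large and sparse networks. arXiv:2110.11856.
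\bibitem{SZ} Q.-M. Shao and Z.-S. Zhang. Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli} 28 (2022).
\bibitem{VW} M. Vojnovi\'c and Y. Wang. On maximum likelihood estimation in the $\beta$-model for random hypergraphs. arXiv:2610.34443.
\bibitem{YX} T. Yan and J. Xu. A central limit theorem in the $\beta$-model for undirected random graphs with a diverging number of vertices. \emph{Biometrika} 100 (2013).
\bibitem{ZZW} J. Zhang, B. Zhang and X. Wang. Network autoregression with dynamic connection probabilities. arXiv:2612.14466.
\bibitem{Zhi} M. Zhilova. Sharp and explicit Berry--Esseen inequalities over convex sets. arXiv:2611.13106.
\end{thebibliography}

\end{document}
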